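# Minimum Equivalence Attacks on Bucketed m-Invariant Releases: Polynomial Time within a Bucket, Hardness across Buckets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A series of anonymized releases can reveal that two multisets of people carry the same sensitive values. For $m$-invariant series published as one group per bucket, He, Barman and Naughton bound the size $\mu$ of the smallest such equivalence attack by $2\mu\ge c$, where $c$ is a minimum cut value. This bound can be off by a factor linear in the number of tuples. We compute the exact value instead. With the tuples listed explicitly, our deterministic algorithm runs in polynomial time on any single bucket. It is also polynomial on a whole series when the rank or the nullity of the bucket signatures is bounded, and hence for every fixed domain of sensitive values. Some restriction is needed: for unrestricted signatures and any fixed $m\ge3$, approximating $\mu$ within any constant factor is NP-hard, even for one release.**

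## I. Introduction

When a changing table is published repeatedly, an adversary can compare the releases. The $m$-invariance principle of Xiao and Tao [1] limits what this reveals about any one person's sensitive value. He, Barman and Naughton [2] observed that the adversary may still learn that certain people have *equal* values. They called this an *equivalence attack*.

To see why the size of such an attack is hard to read off, consider Table I. Each cell is a published group in which half the members have flu and half have cancer.

| | Release 1 | Release 2 |
|---|---|---|
| Series X | Ann, Ben | Ann, Carl |
| Series Y | Ann, Ben | Ann, Ben, six newcomers |

TABLE I: Two 2-invariant series with the same minimum cut

Series X reveals that Ben and Carl have the same disease, an attack of size 1. In series Y, the smallest attack equates three copies of {Ann, Ben} with the six newcomers, and has size 6.

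The anonymizer of [2] builds a graph for each *bucket*, that is, for each class of tuples published with the same set of values. Its guarantee is Theorem 2 of [2]: the minimum attack size $\mu$ satisfies $2\mu\ge c$, where $c$ is the smallest minimum cut of a nontrivial component. Both series above have $c=2$, so this test cannot separate them. The cut bound is used because Theorem 1 of [2] shows that computing $\mu$ is NP-hard in general.

In this paper we strengthen both theorems for the bucketed series of [2]. Our main result, Theorem 4, computes $\mu$ exactly in polynomial time for every single bucket. It does the same for a whole series when $\omega$, the smaller of the rank and the nullity of the signatures, is bounded. For arbitrary signatures, it decides whether $\mu\le e$ in polynomial time whenever $e/m$ is bounded. On the negative side, Theorem 2 rules out constant-factor approximation for arbitrary signatures and $m\ge3$, unless P = NP. We also show that, if each tuple keeps one value, the linear attacks counted by $\mu$ are all the equivalences that follow from the published groups (Theorem 1).

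The algorithm lists integer labelings of the graph in order of cost. The absence of small attacks forces cheap labelings to be few. The main technical step, Theorem 3, shows that doubling the cost increases their number only polynomially.

## II. Related Work

The attack, its matrix formulation and the graph representation are due to [2]. We know of no later improvement of the cut bound. That paper also reports NP-hardness under $m$-invariance, with the proof deferred to a manuscript that we have not seen and do not use. By Theorem 4, such hardness cannot come from one explicitly listed bucket unless P = NP.

Karger and Stein [3] showed that an $n$-node graph has $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum, and Karger [4] studied these cuts through tree packings. Gurjar and Vishnoi [5] and Streit [6] count near-shortest vectors in totally unimodular lattices. These bounds measure length against the shortest vector, so they help here when $\mu/c$ is bounded. Theorem 3 applies at every scale. Its proof uses Thorup's ideal tree packing [7], an instance of Fujishige's lexicographically optimal base [8].

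Geelen and Kapadia [9] combine a pigeonhole argument with random contraction to find minimum cuts under a fixed number of parity constraints. Cong, Xu and Zhao [10] derandomize their cogirth algorithm. Our pigeonhole step is in the same spirit, but our constraint is over the integers and an optimum need not be a cut. Aprile et al. [11] optimize integer potentials under a few side constraints. They assume bounded subdeterminants, which we do not.

The hardness proof starts from Wan's results on the shortest vector problem [12]. Our contribution there is the reduction.

## III. Preliminaries: Bucketed Series

Throughout, $m\ge2$. There are $T$ releases and $N$ tuples, counterfeits included. The input lists every tuple. Each tuple has one fixed sensitive value and appears in an interval of releases, its *lifespan*.

**Definition 1.** *In a **bucketed series**, the tuples are partitioned into $B$ nonempty buckets. Bucket $b$ has a **signature**, a set of $m$ sensitive values, with indicator vector $\sigma_b$. Different buckets have different signatures. Each release publishes the current tuples of each bucket as one group, in which the $m$ values of the signature occur equally often and no other value occurs.*

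This is the merged form of $m$-invariance used in [2]. Let $\rho$ be the real rank of $\sigma_1,\dots,\sigma_B$, and put
$$\omega=\min\{\rho,\;B-\rho\}.$$
Then $\omega$ is at most the number of sensitive values. It is zero when the signatures are linearly independent, in particular for one bucket.

The *person matrix* $S$ and the *value matrix* $U$ have one row for each bucket and release. The row of $S$ is the indicator vector of the group, and the row of $U$ counts its values. Empty groups give zero rows. We write $S_b$ for the block of $S$ belonging to bucket $b$, and $U_b$ for the corresponding rows of $U$.

**Definition 2** [2]. *An **attack** is a nonzero integer vector $y=WS$, where $W$ is a real row vector with $WU=0$. Its **size** is $\|y\|_1/2$. The least size of an attack is $\mu=\mathrm{Min\_Eqi}(S,U)$, with $\mu=\infty$ if there is none.*

The entries of an attack sum to zero, so sizes are integers. Let $\mu_b$ be the least size of an attack on bucket $b$ alone, and let $\mu^*=\min_b\mu_b$. A series is *$e$-safe* if $\mu\ge e$.

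## IV. The Equivalence Attack

Definition 2 describes one method of inference. We first check that no other deduction from the groups yields more equivalences.

Call an assignment of one value to each tuple *consistent* if it gives every group its published values. Call a nonzero integer vector $y$ a *forced equivalence* if, under every consistent assignment, its positive and negative parts carry the same multiset of values.

**Theorem 1.** *In a bucketed series, the forced equivalences are exactly the attacks.*

*Proof.* For a consistent assignment, let $z^v$ indicate the tuples with value $v$. Then $Sz^v$ is column $v$ of $U$, so $WSz^v=(WU)_v$. A vector $y$ is forced exactly when $y\cdot z^v=0$ for all $v$ and all consistent assignments. Hence every attack is forced, and every forced vector in the row space of $S$ is an attack.

It remains to show that the restriction $y_b$ of a forced vector to bucket $b$ lies in the row space of $S_b$. The columns of $S_b$ have consecutive ones, so $S_b$ is totally unimodular [13]. The vector $k=S_b\mathbf 1/m$ is integral. Therefore
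$$Z=\{z: 0\le z\le 1,\ S_bz=k\}$$
has integral vertices, and it contains $\mathbf 1/m$.

Fix a value $v$ of the signature and a vertex $z$ of $Z$. We extend $z$ to a consistent assignment by the standard peeling argument of Baum and Trotter [14]. Give value $v$ to the tuples selected by $z$. The remaining tuples have group sizes $(m-1)k$. Their polytope contains $\mathbf 1/(m-1)$, so it has an integral point, which receives the next value. Continue through the signature, and keep the true values in all other buckets.

Since $y$ is forced, $y_b\cdot z$ is the same at all vertices of $Z$, and so is constant on $Z$. The point $\mathbf 1/m$ is interior to the cube. Thus $y_b$ is orthogonal to $\ker S_b$, as required. ∎

## V. Hardness across Buckets

For a nonzero lattice $L\subseteq\mathbb Z^d$ given by a basis, let $\lambda(L)$ be the least $\ell_1$ norm of a nonzero vector. Wan proves that the following are NP-hard under deterministic reductions:

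- **(W1)** approximating $\lambda(L)$ within any fixed constant factor [12, Theorem 1.3];
- **(W2)** distinguishing $\lambda(L)<3k/2$ from $\lambda(L)\ge2k$, for a polynomially bounded integer $k$ [12, Theorem 3.5 and its proof, with $\varepsilon=1/2$].

**Theorem 2.** *Fix $m\ge3$. For bucketed series with one release and unrestricted signatures, approximating $\mu$ within any constant factor is NP-hard. Deciding $e$-safety is NP-hard even when $e$ is given in unary.*

*Proof.* We construct a series and a polynomially bounded integer $C$ with
$$C\lambda(L)\le\mu\le\tfrac54C\lambda(L).\tag{1}$$
The first claim then follows from (W1). The second follows from (W2) with $e=2Ck$.

*Step 1: equations for $L$.* The Smith normal form, computable in polynomial time [15], gives integer vectors $h_i$ and integers $q_i\ge0$, for $1\le i\le d$, such that $u\in\mathbb Z^d$ lies in $L$ exactly when $h_i\cdot u\in q_i\mathbb Z$ for all $i$.

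If $q_i=0$, write the equation $h_i\cdot u=0$. Otherwise reduce the entries of $h_i$ modulo $q_i$, and write $h_i\cdot u-q_iz_i=0$ with a new integer variable $z_i$. Every solution has $|z_i|\le\|u\|_1$. So $v=(u,z)$ satisfies $\|v\|_1\le(d+1)\|u\|_1$.

*Step 2: small coefficients.* Let $D$ bound the bit length of the coefficients. In each equation $a\cdot v=0$, expand $a=\sum_{l<D}2^la^{(l)}$, where $a^{(l)}$ has entries in $\{0,\pm1\}$. Replace the equation by
$$a^{(l)}\cdot v+g_l-2g_{l+1}=0\qquad(0\le l<D),$$
with new integer variables $g_1,\dots,g_{D-1}$ and $g_0=g_D=0$.

Summing with weights $2^l$ recovers $a\cdot v=0$. Conversely, if $a\cdot v=0$, the unique solution is $g_l=2^{-l}\sum_{j<l}2^ja^{(j)}\cdot v$. It is integral because the sum equals $-\sum_{j\ge l}2^ja^{(j)}\cdot v$. Also $|g_l|\le\|v\|_1$.

Finally, append the negative of the sum of all the equations. We obtain an integer matrix $A$ with polynomially bounded entries and zero column sums. Its integer kernel vectors $w=(u,u')$ correspond bijectively to the vectors $u\in L$, and
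$$\|u'\|_1\le K\|u\|_1,\qquad K=d+dD(d+1).$$

*Step 3: buckets.* Let $\pi_j$ be the sum of the positive entries in column $j$, and let $\Pi=\max\{2,\max_j\pi_j\}$. Put $\ell_j=4K\Pi$ for the columns of $u$ and $\ell_j=\Pi$ for the other columns.

For column $j$, arrange $2\ell_j$ buckets in a cycle, alternately called odd and even. Build their signatures as follows.

- Each pair of consecutive buckets shares a value used nowhere else.
- Each row $i$ of $A$ has its own value. Give it to $A_{ij}$ odd buckets if $A_{ij}>0$, and to $|A_{ij}|$ even buckets if $A_{ij}<0$. No bucket receives two row values.
- The remaining $\ell_j-\pi_j$ odd and $\ell_j-\pi_j$ even buckets share one new value.
- All buckets of the cycle share $m-3$ further new values.

The signatures have size $m$, and the values of the first kind make them distinct. Each bucket holds one tuple per value.

In the system $WU=0$, the values of the first kind force a weight $w_j$ on the odd buckets of cycle $j$ and $-w_j$ on its even buckets. The last two kinds then cancel, and the row values impose $Aw=0$. So attacks correspond to nonzero integer kernel vectors, and have size
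$$m\sum_j\ell_j|w_j|=m\Pi\,(4K\|u\|_1+\|u'\|_1).$$
This proves (1) with $C=4m\Pi K$. ∎

## VI. Graph Based Computation of the Minimum Attack

### A. Attacks as potentials

The graph of a bucket has nodes $1,\dots,T+1$. A tuple with lifespan $[i,j]$ is an edge from $i$ to $j+1$. This is the graph of [2], whose special node is our node $T+1$. Let $c$ be the least undirected minimum cut of a component containing an edge, taken over all buckets.

Choose one node in each component and merge the chosen nodes into a root $0$. The resulting multigraph $G_b$ is connected and has no loops. Rename its nodes $0,\dots,n$, where $1\le n\le T$.

**Definition 3.** *A **potential** is an integer vector $x$ on the nodes with $x_0=0$. For an edge $t$ from $i$ to $j$, put $\nabla_tx=x_i-x_j$. The **cost** and the **total** of $x$ are*
$$\|x\|=\sum_t|\nabla_tx|,\qquad \varphi(x)=\frac1m\sum_t\nabla_tx.$$

Cost is a norm, and $|\varphi(x)|\le\|x\|/m$.

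**Lemma 1.** *Totals are integers. Attacks correspond bijectively to families $(x^b)$, with one potential per bucket and not all zero, such that*
$$\sum_b\varphi(x^b)\,\sigma_b=0.$$
*The size of the attack is $\frac12\sum_b\|x^b\|$.*

*Proof.* Fix a bucket. For a real vector $x$ on $1,\dots,T+1$, put $W_\tau=x_\tau-x_{\tau+1}$. Every $W$ arises in this way, and $WS_b=\nabla x$ by telescoping.

Adding a constant on a component does not change $\nabla x$, so we may take $x$ to vanish at the chosen nodes. Then $\nabla x$ determines $x$, and $x$ is integral exactly when $\nabla x$ is.

Let the group in release $\tau$ have $mk_\tau$ tuples. For any $W$ with $WS_b=\nabla x$, summing the entries gives $\varphi(x)=\sum_\tau W_\tau k_\tau$. Hence $WU_b=\varphi(x)\sigma_b$. For integral $x$ we can choose $W$ integral, so $\varphi(x)$ is an integer. Summing over the buckets proves the lemma. ∎

Write $\mathrm{cut}(X)$ for the number of edges with exactly one end in $X$. Counting edge by edge gives
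$$\|x\|=\sum_{k\in\mathbb Z}\mathrm{cut}(\{i:x_i\ge k\}).\tag{2}$$
So every nonzero potential costs at least $c$. This recovers the bound $2\mu\ge c$, which ignores the condition on the totals.

**Example 1.** *One bucket starts with $pm$ tuples and gains $qm$ more in release 2, where $p<q$ are coprime. The cost is $pm|x_1|+qm|x_2|$ and the total is $px_1+qx_2$. Hence $c=pm$, while $\mu=pqm$. For $q=p+1$, the ratio $2\mu/c$ exceeds $N/m$.*

### B. Counting cheap potentials

**Theorem 3.** *Let $G$ be a connected loopless multigraph on nodes $0,\dots,n$, with $n\ge1$, and let $r>0$. Suppose that at most $M$ potentials, including zero, have cost less than $r$. Then for every $\alpha>0$, at most*
$$2M(4nM)^{2\alpha}$$
*potentials have cost at most $\alpha r$.*

Taking $r$ to be the minimum cut and $M=1$ gives the exponent $2\alpha$ of [3].

For the proof, choose potentials $\xi_1,\dots,\xi_n$ greedily, with $\xi_j$ a cheapest potential outside the span of its predecessors. Put $\lambda_j=\|\xi_j\|$. Among any $j$ independent potentials, one lies outside the span of $\xi_1,\dots,\xi_{j-1}$. So the $j$th cheapest member of any independent set costs at least $\lambda_j$.

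We repeatedly use the identity $\sum_{a\in\mathbb Z}\exp(-u|a|)=\coth(u/2)$ for $u>0$.

**Lemma 2.** *There are numbers $0<\kappa_1\le\dots\le\kappa_n$ such that:*

1. *for every $\beta>0$, $\ \sum_x\exp(-2\beta\|x\|)\le\prod_j\coth(\beta\kappa_j)$, the sum being over all potentials;*
2. *$\sum_{j\le k}\lambda_j\le2\sum_{j\le k}\kappa_j$ whenever $k=n$ or $\kappa_k<\kappa_{k+1}$.*

*Proof.* Choose a distribution on spanning trees $F$ that minimizes $\sum_tp_t^2$, where $p_t=\Pr[t\in F]$. First-order optimality shows that every spanning tree $F'$ satisfies
$$\sum_{t\in F'}p_t\ \ge\ \sum_tp_t^2\ =\ \mathbb E\sum_{t\in F}p_t.$$
Hence every tree in the support is a minimum spanning tree for the weights $p_t$.

Let $G_\theta$ be the spanning subgraph formed by the edges with $p_t<\theta$. By Kruskal's rule, a minimum spanning tree has exactly $k$ edges of weight at least $\theta$, where $k+1$ is the number of components of $G_\theta$. So all trees in the support have the same multiset of weights. These weights are positive, and we write them as $1/\kappa_1\ge\dots\ge1/\kappa_n$.

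If $\theta$ is the least positive $p_t$, then $G_\theta$ has $n+1$ components and therefore no edges. Thus $p_t>0$ for every edge, and
$$\|x\|=\mathbb E\sum_{t\in F}\frac{|\nabla_tx|}{p_t}.$$
Jensen's inequality gives
$$\exp(-2\beta\|x\|)\le\mathbb E\prod_{t\in F}\exp\!\big(-2\beta|\nabla_tx|/p_t\big).$$
For each tree $F$, the map $x\mapsto(\nabla_tx)_{t\in F}$ is a bijection from the potentials onto $\mathbb Z^F$. Summing over $x$ proves part 1.

For part 2, put $\theta=1/\kappa_k$. Every tree in the support has exactly $k$ edges of weight at least $\theta$, so $G_\theta$ has $k+1$ components. The number of edges of $G$ with weight at least $\theta$ is
$$\mathbb E\sum_{t\in F,\ p_t\ge\theta}\frac1{p_t}=\sum_{j\le k}\kappa_j.$$
The indicators of the $k$ components that avoid the root are independent potentials. Only edges of weight at least $\theta$ contribute to their costs, and each contributes at most twice. Their costs sum to at least $\sum_{j\le k}\lambda_j$, which proves part 2. ∎

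For $a\in\mathbb Z^n$, put $|a|_\lambda=\sum_j\lambda_j|a_j|$.

**Lemma 3.** *For every $\beta>0$,*
$$\sum_x\exp(-2\beta\|x\|)\le\sum_{a\in\mathbb Z^n}\exp(-\beta|a|_\lambda).$$

*Proof.* We use the classical Tomić–Weyl majorization argument. The function $f(u)=\ln\coth(\beta u/2)$ has increasing derivative $-\beta/\sinh(\beta u)$, so it is convex. Put $w_j=-f'(2\kappa_j)$ and $w_{n+1}=0$. These numbers are nonincreasing. Convexity and summation by parts give
$$\sum_j\big(f(\lambda_j)-f(2\kappa_j)\big)\ \ge\ \sum_jw_j(2\kappa_j-\lambda_j)\ =\ \sum_{k=1}^n(w_k-w_{k+1})\sum_{j\le k}(2\kappa_j-\lambda_j).$$
If $k<n$ and $\kappa_k=\kappa_{k+1}$, the $k$th term on the right vanishes. Otherwise it is nonnegative by Lemma 2(2). Hence
$$\prod_j\coth(\beta\kappa_j)\le\prod_j\coth(\beta\lambda_j/2)=\sum_{a}\exp(-\beta|a|_\lambda),$$
and Lemma 2(1) finishes the proof. ∎

*Proof of Theorem 3.* The map $a\mapsto\sum_ja_j\xi_j$ is injective, and the image of $a$ costs at most $|a|_\lambda$. So at most $M$ vectors $a$ have $|a|_\lambda<r$.

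Write any $a\in\mathbb Z^n$ as a sequence of signed unit vectors, with $|a_j|$ steps in coordinate $j$, each of weight $\lambda_j$. Scan the sequence and close a block as soon as its weight reaches $r$. This leaves some number $i$ of closed blocks and a remainder of weight less than $r$.

The sum of a closed block is a vector of weight less than $r$ plus one signed unit vector, so it has at most $2nM$ possible values. The remainder has at most $M$. Thus at most $M(2nM)^i$ vectors have $i$ closed blocks, and each of them has $|a|_\lambda\ge ir$.

Choose $\beta$ with $\exp(\beta r)=4nM$. Then
$$\sum_a\exp(-\beta|a|_\lambda)\le M\sum_{i\ge0}2^{-i}=2M.$$
Each potential of cost at most $\alpha r$ contributes at least $(4nM)^{-2\alpha}$ to the left side of Lemma 3. The bound follows. ∎

### C. Listing cheap potentials

The next lemma combines two known ideas: solving a sum-of-differences problem level by level [16], and listing solutions by prefixes [17].

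**Lemma 4.** *Let $R\ge1$ be an integer. The potentials of cost at most $R$ can be listed with at most $n^2(2R+1)$ minimum $s$–$t$ cut computations per potential listed.*

*Proof.* Fix a prefix $x_0=0,x_1,\dots,x_j$. For each integer $k$, choose a set $X_k$ of minimum cut subject to
$$X_k\cap\{0,\dots,j\}=\{i\le j:x_i\ge k\}.$$
Take all nodes when $k\le\min_{i\le j}x_i$, and the empty set when $k>\max_{i\le j}x_i$. The other values of $k$ give at most $n$ distinct $s$–$t$ cut problems.

By (2), every extension of the prefix costs at least $\sum_k\mathrm{cut}(X_k)$. The potential
$$\sum_{k\ge1}\mathbf 1_{X_k}-\sum_{k\le0}(\mathbf 1-\mathbf 1_{X_k})$$
extends the prefix, and by the triangle inequality it costs at most that sum. So we can test whether a prefix has an extension of cost at most $R$.

Since the graph is connected, $|x_i|\le\|x\|$ for every node $i$. Search the prefixes depth first, trying the values $-R,\dots,R$ for the next coordinate and keeping only extendable prefixes. There are at most $n$ extendable proper prefixes per listed potential. ∎

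### D. The exact algorithm

**Algorithm 1** Minimum attack of size at most $e$

For $k=1,\dots,e$:

1. In each bucket, list all potentials of cost at most $2k$.
2. Let $f_b(s)$ be the least cost of a listed nonzero potential of bucket $b$ with total $s$, or $\infty$ if there is none.
3. If some $f_b(0)$ is finite, return the corresponding attack.
4. Search for a nonzero $s\in\mathbb Z^B$ with $\sum_bs_b\sigma_b=0$ and $\sum_{b:\,s_b\ne0}f_b(s_b)\le2k$. If one exists, return the corresponding attack.

If no round returns, report $\mu>e$.

**Theorem 4.** *For a bucketed series with explicitly listed tuples, the following hold. All algorithms are deterministic.*

*(a) Given an integer $e\ge1$, one can decide whether $\mu\le e$, and if so find a minimum attack, in time*
$$(NTe)^{O(1)}\cdot\min\big\{(4e/m+1)^{\omega},\ (2B+1)^{2e/m}\big\}.$$

*(b) For every fixed bound on $\omega$, one can compute $\mu$, and a minimum attack if one exists, in polynomial time. In particular, every $\mu_b$ is computable in polynomial time, with no restriction on $m$, $T$ or the attack size.*

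*(c) For arbitrary signatures,*
$$c/2\ \le\ \min\{\mu^*,\ 2\max(c,m)\}\ \le\ \mu\ \le\ \mu^*,$$
*and both $\mu^*$ and the improved lower bound are computable in polynomial time.*

*Proof.* (a) By Lemma 1, round $k$ succeeds exactly when an attack of size at most $k$ exists. So Algorithm 1 is correct, and round $k$ is reached only if $\mu\ge k$.

Consider that round and one bucket. Suppose two distinct potentials of cost less than $k$ had the same total. Their difference would be nonzero, with total zero and cost less than $2k$. It would be an attack of size less than $k$, which is impossible.

Hence these potentials have distinct totals, each an integer of absolute value less than $k/m$. There are therefore at most $M=2k/m+1$ of them. Theorem 3, with $r=k$ and $\alpha=2$, bounds the list in step 1 by
$$512\,n^4(2k/m+1)^5.$$
By Lemma 4, steps 1–3 take time polynomial in $N$, $T$ and $k$.

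In step 4, the inequality $f_b(s)\ge m|s|$ gives $\|s\|_1\le2k/m$. We use the fastest of three methods.

- Try all such vectors $s$. There are at most $(2B+1)^{2k/m}$.
- Fix $\rho$ independent signatures. Try the at most $(4k/m+1)^{B-\rho}$ choices of $s_b$ for the other buckets, and solve for the remaining entries.
- Choose $\rho$ coordinates that determine every vector in the span of the signatures. Run a dynamic program over the buckets. A state records these coordinates of the partial sum $\sum s_b\sigma_b$, and whether a nonzero $s_b$ has been used. Store the least cost of each state and discard costs above $2k$. Each coordinate has absolute value at most $2k/m$, so there are at most $2(4k/m+1)^\rho$ states per bucket.

This proves (a).

(b) Suppose some bucket has two different nonempty groups, of sizes $mk$ and $mk'$. Weighting them by $k'$ and $-k$ gives an attack of size at most $mkk'\le N^2/m$. Apply (a) with $e=N^2$.

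Otherwise each bucket $b$ has only one distinct nonempty group, of size $mk_b$. Attacks then correspond to the nonzero vectors of the lattice
$$\Big\{w\in\mathbb Z^B:\sum_bw_bk_b\sigma_b=0\Big\},$$
and have size $\frac m2\sum_bk_b|w_b|$. There are two cases.

If $B\le2\rho$, this lattice has rank $\omega$. When $\omega=0$, there is no attack. Otherwise compute a basis. By symmetry, some minimum attack has a basis coefficient that is at least 1. For each choice of that coefficient, minimizing the size is a mixed-integer linear program with $\omega$ integer variables. Lenstra [18] solves such programs in polynomial time for fixed $\omega$.

If $B>2\rho$, choose $2\rho+1$ buckets and let their weights range over $\{0,\dots,N\}$. The sum $\sum w_bk_b\sigma_b$ is determined by $\rho$ coordinates, each in $\{0,\dots,N^2\}$. Since $(N+1)^{2\rho+1}>(N^2+1)^\rho$, two choices give the same sum. Their difference shows that $\mu\le N^2$, and (a) applies.

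A single bucket has $\omega=0$, which gives the claim about $\mu_b$.

(c) Clearly $\mu\le\mu^*$, and (2) gives $\mu^*\ge c/2$. Take a minimum attack, if there is one. If it uses a nonzero potential of total zero, that potential is itself an attack on one bucket, so $\mu=\mu^*$.

Otherwise every bucket involved has a nonzero total $s_b$, and so contributes cost at least $\max(c,m)$. Summing the coordinates of $\sum s_b\sigma_b=0$ gives $\sum s_b=0$. This excludes one bucket. Two buckets would have equal signatures. With three, one signature would be a proper convex combination of the other two, which is impossible for distinct 0–1 vectors. So at least four buckets are involved, and $\mu\ge2\max(c,m)$.

Computability follows from (b). ∎

### E. Anonymization with the exact test

The exact test can replace the cut test in the padding loop of [2]. Let $e\ge2$, suppose the first $T-1$ releases are $e$-safe, and propose any release $T$ that keeps the series bucketed.

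While Algorithm 1 finds an attack $WS$ of size at most $e-1$, choose a bucket whose group in release $T$ has nonzero weight. Add $m$ new tuples to that group, one for each value of its signature, using counterfeits when necessary.

**Proposition 1.** *This procedure ends with an $e$-safe series after at most $\lceil(2e-1)/m\rceil$ additions per bucket. It adds nothing if the proposed series is already $e$-safe.*

*Proof.* A suitable bucket exists, since otherwise the attack would use only the first $T-1$ releases. In the chosen bucket, every tuple first appearing in release $T$ has the same nonzero integer coefficient in $WS$. There are therefore at most $2e-2$ such tuples. Each addition creates $m$ more, which gives the bound. The last claim holds because the test is exact. ∎

**Example 2.** *Let there be exactly $m$ sensitive values. In each of $T\ge2$ releases, $m$ people with distinct values arrive, and nobody leaves. The cost is $m\sum_\tau|x_\tau|$ and the total is $\sum_\tau x_\tau$, so $\mu=m$. The exact test accepts this series at level $e=m$ with no counterfeits.*

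*The cut test of [2] requires $c\ge2m-1$. Each of the nodes $1,\dots,T$ then needs at least $m-1$ more incident edges. Any padding that passes the cut test uses at least $(m-1)T/2$ counterfeits.*

## VII. Conclusions

For bucketed series, the minimum equivalence attack can be computed exactly in polynomial time within a bucket, and across buckets when the signatures have bounded rank or nullity. For unrestricted signatures and $m\ge3$, even constant-factor approximation is NP-hard.

Several questions remain. Our worst-case exponents are large, and we have run no experiments. We do not know whether $\omega$ can be removed from the exponent, or whether Theorem 2 extends to $m=2$. Proposition 1 does not minimize the number of counterfeits over a whole series. Finally, Theorem 1 concerns equivalences that hold with certainty, and does not address probabilistic inference.
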